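\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf Proof of #1.}}

\begin{document}

\begin{center}
{\bf\LARGE On barrier solutions of the finite horizon dividend problem for a diffusion
under fixed and proportional transaction costs}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Bai and Paulsen (Stochastic Process.\ Appl.\ 122, 2012) showed that two-level lump sum
strategies arise in the infinite horizon dividend problem with a fixed cost per payment,
when the drift $\mu$ and the discount rate $\lambda>0$ make $\mu(x)-\lambda x$
single-peaked. Here the horizon is finite, and the last payment is charged like any other.
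For Lipschitz coefficients, nonvanishing volatility and the same condition on the drift,
we prove that a two-level strategy with time dependent barriers is always optimal.

One more sign change of $\mu'-\lambda$ destroys the result. If $\mu'-\lambda$ is negative,
then positive and then negative, the infinite horizon payment set still consists of at most
two intervals, but for a finite horizon it can consist of arbitrarily many. The method also
shows that time dependent $(s,S)$ policies are optimal in finite horizon inventory control
of a nondegenerate diffusion with Lipschitz coefficients, for continuous, coercive,
quasi-convex cost rates of polynomial growth.
\end{abstract}

\section{Introduction and problem formulation}

Fix a filtered probability space $(\Omega,{\cal F},\{{\cal F}_s\}_{s\ge0},P)$ with the usual
conditions, carrying a Brownian motion $W$. When no dividends are paid, the surplus of a
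company solves
\begin{equation}
dX_s=\mu(X_s)ds+\sigma(X_s)dW_s,\qquad X_0=x\ge0,\label{sde}
\end{equation}
until it reaches zero. The company is then ruined and the surplus stays at zero. Taking out
an amount $\xi$ gives the shareholders $k\xi-K$, where $k>0$ accounts for proportional costs
and $K>0$ is a fixed cost.

\begin{definition}\label{adm}
An admissible strategy $\pi=(\tau_n,\xi_n)_{n\ge1}$ consists of
\begin{itemize}
\item[(i)] stopping times $\tau_n\ge0$, strictly increasing as long as they are finite, with
$\tau_n\to\infty$ a.s.;
\item[(ii)] ${\cal F}_{\tau_n}$-measurable amounts $\xi_n$ with $0<\xi_n\le X^\pi_{\tau_n}$ on
$\{\tau_n<\infty\}$.
\end{itemize}
The controlled surplus $X^\pi$ is left continuous, drops by $\xi_n$ right after $\tau_n$, and
otherwise follows (\ref{sde}).
\end{definition}

For a discount rate $\lambda>0$ and a horizon $t\in[0,\infty)$, put
$$V_\pi(t,x)=E_x\Big[\sum_{n\ge1}e^{-\lambda\tau_n}(k\xi_n-K)1_{\{\tau_n\le t\}}\Big],\qquad
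V^*(t,x)=\sup_\pi V_\pi(t,x).$$
Throughout, $t$ is the time that remains and $s$ the time that has elapsed. The capital left at
the horizon can be paid out at the usual cost, so $V^*(0,x)=(kx-K)^+$. The infinite horizon
value is written $V^*(\infty,x)$.

\begin{definition}\label{two}
A time dependent two-level lump sum strategy is specified, for each $t>0$, by an interval
$[\bar u_1(t),u_2^c(t)]$, which may be empty, a higher level $\bar u_2(t)\le\infty$, and, if
this level is finite, a number $\underline u_2(t)\in[0,\bar u_2(t))$. When the remaining time is
$t$, it acts as follows:
\begin{itemize}
\item A surplus in $[\bar u_1(t),u_2^c(t)]$ is paid out in full.
\item A surplus at or above $\bar u_2(t)$ is brought down to $\underline u_2(t)$.
\item Any other surplus is left alone.
\end{itemize}
At the horizon the surplus is paid out if it is at least $K/k$. The strategy is called simple if
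the interval is empty for every $t>0$.
\end{definition}

Let $Lg=\frac12\sigma^2g''+\mu g'-\lambda g$. Applying $L$ to the liquidation value $kx-K$ gives
$$\phi(x)=k\mu(x)-\lambda(kx-K),$$
the rate at which the shareholders gain by postponing liquidation. Our assumptions are these.
\begin{itemize}
\item[A1.] $\mu$ and $\sigma$ are Lipschitz continuous.
\item[A2.] $\sigma$ has no zeros.
\item[A3.] For some $x_\lambda\in[0,\infty)$, the function $\phi^+=\max\{\phi,0\}$ is
nondecreasing on $[0,x_\lambda]$ and nonincreasing on $[x_\lambda,\infty)$.
\end{itemize}
If $\phi^+\equiv0$ we take $x_\lambda=0$. Since $\phi'=k(\mu'-\lambda)$, A3 holds for all $k$ and
$K$ when $\mu'-\lambda$ is nonpositive, or changes sign once from positive to nonpositive.
This is Assumption A4 of Bai and Paulsen \cite{BP10,BP12}.

For an infinite horizon much is known. Jeanblanc-Picqu\'e and Shiryaev \cite{JS} treated constant
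coefficients and Paulsen \cite{P07} the case $\mu'\le\lambda$. In both cases only simple barriers
are needed. Bai and Paulsen \cite{BP10,BP12} allowed one sign change. Apart from one exceptional
case they found the value function, and they discovered that a second level can be necessary.
All these results are obtained by pasting together solutions of $Lg=0$.

For a finite horizon there are no such explicit pieces. Without a fixed cost and with constant
coefficients, a time dependent reflecting barrier is optimal, by Grandits \cite{Gr} and De~Angelis
and Ekstr\"om \cite{DE}. In that setting the value function is concave, and its derivative is
the value of an optimal stopping problem. A fixed cost destroys concavity. The general theory of
impulse control \cite{BL,CG} leads to a parabolic quasi-variational inequality, but it does not
give the shape of the set where payments are made. This suggests two problems.

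\medskip
{\bf Problem 1.} Under A1--A3, find the form of the optimal strategy for every finite horizon.

\medskip
{\bf Problem 2.} Decide whether the number of sign changes of $\mu'-\lambda$ bounds the number of
payment intervals when A3 fails.
\medskip

The same question of shape is classical in inventory theory. In discrete time, finite horizon
optimality of $(s,S)$ policies was proved by Scarf \cite{Sc} for convex costs and by Veinott
\cite{Ve} for quasi-convex costs. In both works demand does not depend on the stock, and Veinott's
argument uses that it is nonnegative. For general diffusions there are results on the long-term
average cost \cite{HSZ} and on an infinite discounted horizon \cite{FRT}, while finite horizon
boundaries have been computed numerically, see e.g.\ \cite{Lu}.

\medskip
{\bf Problem 3.} Decide whether $(s,S)$ policies are optimal on a finite horizon when the stock is
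a general diffusion and the cost rate is quasi-convex.
\medskip

Theorem \ref{main} solves Problem 1: under A1--A3 a time dependent two-level strategy is optimal.
We know of no earlier proof of this, even for constant coefficients. Theorem \ref{many} answers
Problem 2 in the negative, already for two sign changes and constant volatility. Theorem \ref{inv}
answers Problem 3 in the affirmative, under A1--A2 on the real line and for continuous coercive
cost rates of polynomial growth. These are results on structure. We give no formulas for the
barriers and do not claim that they are continuous in time.

The main tool is Proposition \ref{key}. It states that the value function, after subtraction of
any member of a certain family of stationary profiles, is quasi-$K$-concave for every horizon.
Quasi-$K$-convexity was introduced by Porteus \cite{Po}, and the profiles are made from solutions
of $Lg=0$ that appear in \cite{BP12}. Comparing a parabolic solution with stationary ones is
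familiar from Sturm's theory of zero numbers \cite{An}. Our proof is a three-point maximum
principle in the spirit of Korevaar \cite{Ko}, and it needs no derivatives of $V^*$.

Section 2 develops this tool. Sections 3, 4 and 5 take up the three problems in turn, and the
proofs are collected in the appendix.

\section{Some preliminary results}

In Lemmas \ref{val}--\ref{loc} we assume only A1, A2 and that $\phi$ is bounded above. We can then
fix $C>0$ so large that
$$p(x)=kx+C\quad\mbox{satisfies}\quad Lp\le0.$$
It is convenient to work with the excess over the liquidation value,
$$v(t,x)=V^*(t,x)-(kx-K).$$
The {\em payment set} at remaining time $t$ is
$$D_t=\Big\{x\ge0:\ v(t,x)=\sup_{0\le y\le x}v(t,y)-K\Big\}.$$
The {\em target} of $x\in D_t$ is the smallest maximizer of $v(t,\cdot)$ on $[0,x]$. Clearly $0$
is not in $D_t$, and neither is any target. The first lemma contains the dynamic programming
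facts that we need.

\begin{lemma}\label{val}
\begin{itemize}
\item[(i)] The function $v$ is continuous and nondecreasing in $t$, and $0\le v\le C+K$. Also
$v(t,0)=K$, $v(0,x)=(K-kx)^+$ and
\begin{equation}
v(t,y)-v(t,x)\le K,\qquad y\le x.\label{drop}
\end{equation}
\item[(ii)] Stopped at ruin, the process
$$e^{-\lambda s}v(t-s,X_s)+\int_0^se^{-\lambda r}\phi(X_r)dr,\qquad 0\le s\le t,$$
is a supermartingale. It is a martingale up to the first time $s$ at which $X_s\in D_{t-s}$.
\item[(iii)] Let $\pi^*$ bring the surplus down to its target whenever it lies in the payment set
for the remaining time. Then $\pi^*$ is admissible and optimal.
\end{itemize}
\end{lemma}

The next lemma takes the place of the differential equation for $v$.

\begin{lemma}\label{step}
Let $t>0$, and let $J$ be a compact interval with $x>0$ in its interior. For $g\in C^2(J)$ put
$Z=v-g$ and $c=\lambda Z(t,x)-Lg(x)-\phi(x)$. Then as $h\downarrow0$,
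\begin{itemize}
\item[(i)] $\min_JZ(t-h,\cdot)\le Z(t,x)+ch+o(h)$;
\item[(ii)] $\max_JZ(t-h,\cdot)\ge Z(t,x)+ch+o(h)$, provided $x\notin D_t$.
\end{itemize}
\end{lemma}

From this we get restrictions on where payment points and targets can lie.

\begin{lemma}\label{loc}
Let $t>0$.
\begin{itemize}
\item[(a)] Every point of $D_t$ is a local minimum point of $v(t,\cdot)$. Consequently, if $g$ is
nondecreasing, the smallest maximizer of $v(t,\cdot)-g$ on an interval either is the left endpoint
or lies outside $D_t$.
\item[(b)] If $v(t,\cdot)-g$ has a local maximum at $y>0$, where $y\notin D_t$ and $g$ is $C^2$
near $y$, then $\lambda(v(t,y)-g(y))\le Lg(y)+\phi(y)$.
\item[(c)] Let $x\in D_t$ have target $y$. If $y=0$, then $v(t,x)=0$ and $\phi(x)\le0$. If $y>0$,
then $\phi(y)>0$ and
\begin{equation}
\phi(y)\ge\phi(x)+\lambda K.\label{gain}
\end{equation}
\item[(d)] If $\phi\le0$ on $[a,\infty)$, then $v(t,\cdot)$ is nonincreasing on $[a,\infty)$.
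\end{itemize}
\end{lemma}

For the rest of the section A3 is in force. Take $a>x_\lambda$ with $\phi(a)>0$, and let $g_a$ solve
$$Lg_a+\phi=0,\qquad g_a(a)=\phi(a)/\lambda,\qquad g_a'(a)=0.$$
Then $g_a(x)+kx-K$ solves $Lg=0$ and has slope $k$ and vanishing second derivative at $a$. In the
notation of \cite{BP12} it is a multiple of $g(x;h(a))$.

\begin{lemma}\label{prof}
We have $g_a'\ge0$ on $[a,\infty)$. If $y<a$ and $\phi(y)\ge\phi(a)$, then $g_a'\ge0$ on $[y,a]$.
If in addition $\phi(y)>\phi(a)$, then $g_a'(y)>0$.
\end{lemma}

Further to the left $g_a$ may turn upwards, and there we flatten it. Define
$$b=\inf\{x\ge0:\ g_a'\ge0\mbox{ on }[x,\infty)\},\qquad \psi_a(x)=g_a(x\vee b).$$
The function $\psi_a$ is nondecreasing, and $b\le x_\lambda$ by Lemma \ref{prof}. If $b>0$, then
\begin{equation}
g_a'(b)=0,\qquad g_a''(b)\ge0,\qquad\mbox{and hence}\qquad\phi(b)\le\lambda g_a(b).\label{atb}
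\end{equation}

\begin{proposition}\label{key}
Assume A1--A3, let $a>x_\lambda$ satisfy $\phi(a)>0$, and put $Z(t,x)=v(t,x)-\psi_a(x)$. Then for
all $t\ge0$,
\begin{equation}
Z(t,x_2)\ge\min\{Z(t,x_1)-K,\ Z(t,x_3)\},\qquad x_1\le x_2\le x_3.\label{qk}
\end{equation}
\end{proposition}

Thus $Z(t,\cdot)$ never rises after it has fallen by more than $K$. Between a target and a payment
point $v$ falls by exactly $K$. If $\psi_a$ grows on the way, $Z$ falls by more than $K$ and so
cannot rise at a later point $a$. Since $\psi_a'(a)=0$, neither can $v$. Letting $a$ vary rules out
any waiting region above the upper barrier.

\section{Solution of Problem 1}

\begin{theorem}\label{main}
Assume A1--A3. For every $t\in(0,\infty)$,
$$D_t=[\bar u_1(t),u_2^c(t)]\cup[\bar u_2(t),\infty),$$
where either interval may be empty.
\begin{itemize}
\item[(a)] The first interval lies in $\{x\in[K/k,x_\lambda):\phi(x)\le0\}$, and all its points have
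target $0$.
\item[(b)] The second interval lies in $(x_\lambda,\infty)$, and all its points have the same target
$\underline u_2(t)$.
\end{itemize}
The time dependent two-level strategy with these barriers is optimal for every finite horizon and
every initial surplus.
\end{theorem}

Unlike in \cite{BP10,BP12}, an optimal strategy always exists and no case has to be left out. The
next result tells when each level is present. We set $\bar u_2(t)=\infty$ if the second interval is
empty.

\begin{theorem}\label{prop}
Assume A1--A3.
\begin{itemize}
\item[(a)] The interval $[\bar u_1(t),u_2^c(t)]$ is nonincreasing in $t$ with respect to inclusion.
Each $x\in(K/k,x_\lambda)$ with $\phi(x)<0$ belongs to it for all sufficiently small $t$.
\item[(b)] There is a critical horizon $t^*\in[0,\infty]$ with the following properties. For
$0<t\le t^*$ every payment liquidates the company, and on this range $\bar u_2$ is nondecreasing.
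For $t>t^*$ we have $\underline u_2(t)>0$ whenever $\bar u_2(t)<\infty$.
\item[(c)] If $\limsup_{x\to\infty}\phi(x)<0$, then $\sup_{t>0}\bar u_2(t)<\infty$.
\end{itemize}
\end{theorem}

Note that $\phi(K/k)=k\mu(K/k)$. By Theorem \ref{main}(a), the optimal strategy is therefore simple
if $x_\lambda\le K/k$ or $\mu(K/k)>0$. This covers the finite horizon versions of the models in
\cite{JS} and \cite{P07}. If instead $x_\lambda>K/k$ and $\mu(K/k)<0$, the lower interval is present
near the horizon. The two regimes in Theorem \ref{prop}(b) correspond to parts (a) and (b) of
Theorem 3.1 in \cite{BP12}.

\medskip
{\bf Remark.} The proofs use that $V^*$ is nondecreasing in $t$. This can fail if the remaining
capital is handed over free of charge at the horizon, and that variant is not covered.

\section{Solution of Problem 2}

We now drop A3. For an infinite horizon, every gap in the payment set needs its own peak of $\phi$.
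Define $v(\infty,x)$ and $D_\infty$ as in Section 2.

\begin{proposition}\label{inf}
Assume A1, A2 and that $\phi$ is bounded above. Then
$$0\le V^*(\infty,x)-V^*(t,x)\le(C+K)e^{-\lambda t}.$$
If $x<x'$ lie in different components of $D_\infty$, there is a $y\in(x,x')$ with
$\phi(y)>\max\{\phi(x),\phi(x'),0\}$.
\end{proposition}

Hence $D_\infty$ has at most two components under A3. The same is true when $\mu'-\lambda$ is
negative, then positive and then negative, since $\phi$ still has only one interior peak. A finite
horizon separates these two classes completely.

\begin{theorem}\label{many}
For every $n$ there are constants $k,K,\lambda,\sigma>0$, a finite horizon, a bounded positive drift
$\mu$ and points $x_1<\dots<x_{2n}$ such that:
\begin{itemize}
\item[(i)] $\mu$ and $\mu'$ are Lipschitz, and $\mu'-\lambda$ changes sign exactly twice, being
negative, then positive and then negative.
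\item[(ii)] For odd $j$, every optimal strategy started at $x_j$ pays a dividend at once.
\item[(iii)] For even $j$, no optimal strategy started at $x_j$ pays a dividend at once.
\end{itemize}
In particular, the payment set for this horizon has at least $n$ components.
\end{theorem}

In the example, the shareholders choose between letting the surplus run until the horizon and
moving it down to a range where it grows faster. When the noise is small, the slope of the first
payoff depends on the ratio of the drifts at the two ends of the path. If these ends lie on
different decreasing stretches of $\mu$, the ratio can cross $1$ as often as we like. The theorem
concerns the class of drifts in (i). It does not say that every drift violating A3 behaves in this
way.

\section{Solution of Problem 3}

Let the stock follow (\ref{sde}) on the whole real line, without absorption. An order of any size
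$\xi_n>0$ raises the stock by $\xi_n$ and costs $K$. Admissibility is as in Definition \ref{adm},
without the upper bound on $\xi_n$. The aim is to minimize
$$E_x\Big[\int_0^te^{-\lambda s}G(X_s^\pi)ds+K\sum_{n\ge1}e^{-\lambda\tau_n}1_{\{\tau_n\le t\}}\Big].$$
As in \cite{Ve}, a linear purchase cost is understood to be included in $G$. A unit price $c$, with
the final stock valued at the same price, contributes the term $c(\lambda x-\mu(x))$.

\begin{theorem}\label{inv}
Assume A1 and A2 on $\mathbb R$. Let $G$ be continuous and of polynomial growth, nonincreasing on
$(-\infty,x_G]$ and nondecreasing on $[x_G,\infty)$, with $G(x)\to\infty$ as $x\to\infty$. Then there
are levels $s^*(t)\in[-\infty,x_G)$ and $S^*(t)\in(s^*(t),\infty)$, $t>0$, such that the following
policy is optimal for every finite horizon and every initial stock. When the remaining time is
$t>0$, order up to $S^*(t)$ if the stock is at or below $s^*(t)$, and otherwise do not order.
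\end{theorem}

No sign, monotonicity or convexity condition is placed on the drift, and the volatility may depend
on the stock.

\appendix
\section{Appendix: Proofs}

We use the following standard fact on optimal stopping, see \cite[Appendix D]{KS} and
\cite[Section 2]{PS}. Let $H$ be continuous with $E_x\sup_{s\le t}|H(t-s,X_s)|<\infty$, and suppose
that
$$U(t,x)=\sup_{\tau\le t}E_x[e^{-\lambda\tau}H(t-\tau,X_\tau)]$$
is continuous. Then $e^{-\lambda s}U(t-s,X_s)$ is a supermartingale, and it is a martingale up to
the first time at which $U=H$. We also use that solutions of (\ref{sde}) driven by the same $W$ keep
their order.

\pf{Lemma \ref{val}}
For continuous $F$ with $0\le F\le p+K$ define
\begin{align*}
MF(t,x)&=\max_{0\le y\le x}\{F(t,y)+k(x-y)-K\},\\
{\cal S}F(t,x)&=\sup_{\tau\le t}E_x[e^{-\lambda\tau}(MF)^+(t-\tau,X_\tau)].
\end{align*}
We first check that ${\cal S}F$ is continuous. Extend $\mu$ and $\sigma$ as constants to the negative
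half-line. The unabsorbed solution depends continuously on $x$ in $L^2$, uniformly on bounded time
intervals. By A2 it takes negative values immediately after hitting zero. Hence the absorbed path is
continuous in $x$ in probability. Its running maximum has second moments that are locally bounded in
$x$. The reward process $e^{-\lambda(s\wedge t)}(MF)^+(t-s\wedge t,X_{s\wedge t})$ is therefore
continuous in $(t,x)$ for the norm $E\sup_s|\cdot|$, and the claim follows.

Put $V_0=0$ and $V_{n+1}={\cal S}V_n$. We prove uniform convergence by the argument of Hanouzet and
Joly \cite{HJ}. The map ${\cal S}$ is monotone and convex. With $\bar V=p+K$ we have $M\bar V=p$, and
$e^{-\lambda s}p(X_s)$ is a supermartingale, so ${\cal S}\bar V\le\bar V-K$. Thus $V_n$ increases, and
$(kx-K)^+\le V_n\le p$ for $n\ge1$. Let $\kappa=1-K/(C+2K)$. If
$V_{n+1}-V_n\le\vartheta(\bar V-V_n)$ with $\vartheta\in[0,1]$, then convexity gives
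$$V_{n+2}-V_{n+1}\le\vartheta(\bar V-V_{n+1}-K)\le\vartheta\kappa(\bar V-V_{n+1}).$$
Starting with $\vartheta=1$, we get $V_{n+1}-V_n\le\kappa^n(C+2K)$ for $n\ge1$. The limit $V$ is
continuous and satisfies $V={\cal S}V\ge MV$. By induction, $V(t,0)=0$ and $V(0,x)=(kx-K)^+$.

The process $e^{-\lambda s}V(t-s,X_s)$ is a nonnegative supermartingale, and a martingale until
$V=(MV)^+$. Once it has reached zero it stays there. So it is a martingale until the closed set
$\{V=MV\}$ is entered, and its final value is zero if that set is never entered.

Given a strategy, apply optional sampling between payments and $V\ge MV$ at payments. Doing the same
with $p$, we obtain
\begin{align}
V(t,x)&\ge E_x\Big[\sum_{j\le n}e^{-\lambda\tau_j}(k\xi_j-K)1_{\{\tau_j\le t\}}
+e^{-\lambda\tau_n}V(t-\tau_n,X^\pi_{\tau_n+})1_{\{\tau_n\le t\}}\Big],\label{a1}\\
p(x)&\ge E_x\Big[\sum_{j\le n}e^{-\lambda\tau_j}k\xi_j1_{\{\tau_j\le t\}}
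+e^{-\lambda\tau_n}p(X^\pi_{\tau_n+})1_{\{\tau_n\le t\}}\Big].\label{a2}
\end{align}
By (\ref{a2}), $V_\pi$ is well defined in $[-\infty,\infty)$, and by (\ref{a1}), $V_\pi\le V$.

Now pay at each entrance into $\{V=MV\}$, down to the smallest maximizer in $MV$, which is a Borel
function of $(t,x)$. The new state lies outside that closed set, so the payment times increase
strictly. There is equality in (\ref{a1}). Subtracting it from (\ref{a2}) and using $0\le V\le p$
gives
$$KE_x\sum_je^{-\lambda\tau_j}1_{\{\tau_j\le t\}}\le p(x).$$
Thus there are finitely many payments, and the strategy is admissible. Since $X^\pi\le X$, the last
term of (\ref{a1}) tends to zero by dominated convergence. Hence $V=V^*$. Because
$MV(t,x)-(kx-K)=\max_{y\le x}v(t,y)-K$, this strategy is $\pi^*$, and (iii) is proved.

Part (i) now follows, the monotonicity in $t$ holding because a strategy may stop paying early. For
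(ii), subtract the process $e^{-\lambda s}(kX_s-K)-\int_0^se^{-\lambda r}\phi(X_r)dr$, which is a
martingale up to ruin.

We record one more consequence. If the inequality $V\ge MV$ is not used at $\tau_1$ on the event
$\{\tau=\tau_1\}$, the derivation of (\ref{a1}) gives
\begin{equation}
V_\pi(t,x)\le E_x\big[e^{-\lambda\tau}\big(MV(t-\tau,X_\tau)1_{\{\tau=\tau_1\}}
+V(t-\tau,X_\tau)1_{\{\tau<\tau_1\}}\big)\big]\label{a3}
\end{equation}
for every admissible $\pi$ and every stopping time $\tau\le\tau_1\wedge t$.\qed

\pf{Lemma \ref{step}}
Shrinking $J$ only strengthens the claims. So we may assume that $J\subset(0,\infty)$ and, in case
(ii), that $J$ misses $D_{t'}$ for all $t'$ near $t$. Let $\tau$ be the exit time from $J$ and
$\tau'=\tau\wedge h$. Lemma \ref{val}(ii) and It\^o's formula give
\begin{equation}
Z(t,x)\ge E_x\Big[e^{-\lambda\tau'}Z(t-\tau',X_{\tau'})
+\int_0^{\tau'}e^{-\lambda s}(Lg+\phi)(X_s)ds\Big],\label{a4}
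\end{equation}
with equality for small $h$ in case (ii). A fourth moment estimate shows that $P_x(\tau<h)=O(h^2)$.
The right side therefore equals
$$e^{-\lambda h}E_x[Z(t-h,X_h)\mid\tau\ge h]+h(Lg+\phi)(x)+o(h).$$
The conditional expectation lies between the minimum and the maximum of $Z(t-h,\cdot)$ on $J$.\qed

\pf{Lemma \ref{loc}}
(a) Let $x\in D_t$ have target $y$, so that $y<x$. For $x'\ge y$, (\ref{drop}) gives
$v(t,x')\ge v(t,y)-K=v(t,x)$. If $g$ is nondecreasing, $v(t,\cdot)-g$ is thus at least as large just
to the left of $x$ as at $x$.

(b) Let $Z=v-g$. Since $v$ is nondecreasing in $t$, we have $\max_JZ(t-h,\cdot)\le Z(t,y)$ on a small
interval $J$ around $y$. So $c\le0$ in Lemma \ref{step}(ii).

(c) If $y=0$, then $v(t,x)=v(t,0)-K=0$. Lemma \ref{step}(i) with $g=0$ gives
$0\le-\phi(x)h+o(h)$, so $\phi(x)\le0$. If $y>0$, part (b) gives
$\phi(y)\ge\lambda v(t,y)\ge\lambda K>0$. Take disjoint intervals $J_y$ and $J_x$ around $y$ and $x$.
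By (\ref{drop}) and Lemma \ref{step},
$$K\ge\max_{J_y}v(t-h,\cdot)-\min_{J_x}v(t-h,\cdot)\ge K+(\lambda K-\phi(y)+\phi(x))h+o(h),$$
which proves (\ref{gain}).

(d) Suppose that $a\le x<x'$ and $v(t,x)<v(t,x')$. For small $\varepsilon>0$, the function
$v(t,\cdot)-\varepsilon p$ has a positive maximum on $[x,\infty)$, which is not attained at $x$. Its
smallest maximizer $y$ lies outside $D_t$ by (a). Then (b) gives
$0<\varepsilon Lp(y)+\phi(y)\le0$, a contradiction.\qed

\pf{Lemma \ref{prof}}
Let $\rho(x)=\exp\int_a^x2\mu/\sigma^2$ and $q=g_a'$. Then
$(\rho q)'=2\rho\sigma^{-2}(\lambda g_a-\phi)$, so
\begin{align*}
\rho(x)q(x)&=\int_a^x\frac{2\rho(z)}{\sigma^2(z)}\Big(\phi(a)-\phi(z)+\lambda\int_a^zq\Big)dz,
&&x\ge a,\\
\rho(x)q(x)&=\int_x^a\frac{2\rho(z)}{\sigma^2(z)}\Big(\phi(z)-\phi(a)+\lambda\int_z^aq\Big)dz,
&&x\le a.
\end{align*}
By A3 and $\phi(a)>0$, we have $\phi\le\phi(a)$ on $[a,\infty)$ and $\phi\ge\phi(a)$ on $[y,a]$. On
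these intervals the two Volterra equations have nonnegative kernels and nonnegative forcing terms.
Picard iteration gives $q\ge0$. If $\phi(y)>\phi(a)$, the second equation then gives $q(y)>0$.\qed

\pf{Proposition \ref{key}}
Fix $\varepsilon>0$ and $R>0$ with $\varepsilon p(R)\ge C+K$. For $0\le x_1\le x_2\le x_3\le R$ put
$$A=Z(t,x_1)-Z(t,x_2),\qquad B=Z(t,x_3)-\varepsilon p(x_3)-Z(t,x_2),$$
and let $\Phi(t)$ be the maximum of $\min\{A-K,B\}$ over all such triples. As $\varepsilon$ can be
arbitrarily small and $R$ arbitrarily large, it suffices to show that $\Phi\le0$. The function $\Phi$
is continuous, and $\Phi(0)\le0$ because $Z(0,\cdot)$ is nonincreasing. We will show that
\begin{equation}
\Phi(t)>0\quad\Longrightarrow\quad\Phi(t-h)\ge\Phi(t)+o(h)\ \mbox{ as }h\downarrow0.\label{a5}
\end{equation}
This is enough. Indeed, if $\Phi(T)>\eta T$ for some $T,\eta>0$, then $\Phi(t)-\eta t$ has a positive
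maximum on $[0,T]$ at some $t>0$. There $\Phi(t-h)\le\Phi(t)-\eta h$, contrary to (\ref{a5}).

So let $\Phi(t)>0$ and take a maximizing triple. Keeping $x_2$, we may take $x_1$ to be the smallest
maximizer of $Z(t,\cdot)$ on $[0,x_2]$, and $x_3$ the smallest maximizer of
$Z(t,\cdot)-\varepsilon p$ on $[x_2,R]$. Since $A>K$ and $B>0$, we have $x_1<x_2<x_3$. Three further
facts hold.
\begin{itemize}
\item $x_3<R$, because $\varepsilon p(x_3)<Z(t,x_3)-Z(t,x_2)\le v(t,x_3)\le C+K$.
\item $x_2>b$, because otherwise $A=v(t,x_1)-v(t,x_2)\le K$ by (\ref{drop}).
\item $x_1,x_3\notin D_t$, by Lemma \ref{loc}(a) and since $0\notin D_t$.
\end{itemize}
Choose disjoint compact neighbourhoods $J_i$ of $x_i$ in $[0,R]$, with $J_2,J_3\subset(b,R)$. On the
last two, $L\psi_a+\phi=0$. Apply Lemma \ref{step}(i) with $g=\psi_a$ at $x_2$, and Lemma
\ref{step}(ii) with $g=\psi_a+\varepsilon p$ at $x_3$. Since $Lp\le0$, this gives
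\begin{align}
\min_{J_2}Z(t-h,\cdot)&\le(1+\lambda h)Z(t,x_2)+o(h),\label{a6}\\
\max_{J_3}\,(Z(t-h,\cdot)-\varepsilon p)&\ge(1+\lambda h)(Z(t,x_3)-\varepsilon p(x_3))+o(h).\label{a7}
\end{align}
At time $t-h$, form a triple from a maximizer of $Z(t-h,\cdot)$ on $J_1$ and the extremal points in
(\ref{a6}) and (\ref{a7}). Denote its values of $A$ and $B$ by $A_h$ and $B_h$. Then
$B_h\ge(1+\lambda h)B+o(h)\ge B+o(h)$. It remains to prove that $A_h\ge A+o(h)$.

If $x_1=0$, then $Z(t-h,0)=Z(t,0)$ and $Z(t-h,x_2)\le Z(t,x_2)$, so $A_h\ge A$.

If $x_1>0$, we claim that near $x_1$ there is a $C^2$ function $g\ge\psi_a$ with
$g(x_1)=\psi_a(x_1)$ and $Lg(x_1)+\phi(x_1)\le0$. There are three cases.
\begin{itemize}
\item For $x_1>b$, take $g=g_a$.
\item For $x_1=b$, take $g=g_a$ to the right of $b$ and $g=g_a(b)+\frac12g_a''(b)(x-b)^2$ to the
left. This works by (\ref{atb}).
\item For $x_1<b$, take the constant $g=g_a(b)$. Here $x_1$ is a local maximum point of $v(t,\cdot)$
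and $v(t,x_1)\ge v(t,0)=K$. Lemma \ref{loc}(b) gives $\phi(x_1)\ge\lambda K>0$. Then A3,
$b\le x_\lambda$ and (\ref{atb}) yield $\phi(x_1)\le\phi(b)\le\lambda g_a(b)$, as required.
\end{itemize}
Since $Z\ge v-g$ near $x_1$, Lemma \ref{step}(ii) gives
$\max_{J_1}Z(t-h,\cdot)\ge(1+\lambda h)Z(t,x_1)+o(h)$. Together with (\ref{a6}) this shows that
$A_h\ge(1+\lambda h)A+o(h)\ge A+o(h)$, and (\ref{a5}) is proved.\qed

\pf{Theorem \ref{main}}
Let $x\in D_t$ with $x\le x_\lambda$. A positive target $y<x$ would satisfy $\phi(y)>\phi^+(x)$ by
Lemma \ref{loc}(c), contrary to A3. So the target is $0$, $v(t,x)=0$ and $\phi(x)\le0$. In particular
$x\ne x_\lambda$, and $x\ge K/k$ because $v(t,x)\ge v(0,x)$. Conversely, $v(t,x)=0$ implies $x\in D_t$,
by (\ref{drop}) and $v(t,0)=K$. Thus
\begin{equation}
D_t\cap[0,x_\lambda]=\{x\le x_\lambda:v(t,x)=0\}.\label{a8}
\end{equation}
Let $x<x'$ belong to this set. By A3, $\phi\le0$ on $[x,x']$. If $v(t,\cdot)$ had a positive maximum
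on $[x,x']$, it would be attained at an interior point $y\notin D_t$, and Lemma \ref{loc}(b) would
give $\phi(y)>0$. Hence the set (\ref{a8}) is a closed interval, and (a) holds.

Suppose next that $D_t$ meets $[x_\lambda,\infty)$. Let $x>x_\lambda$ be the smallest point of the
intersection, and let $y$ be its target. We claim that $v(t,\cdot)$ is nonincreasing on $[x,\infty)$.
If not, then by continuity it has a positive upper right Dini derivative at some $a\ge x$. Lemma
\ref{loc}(d) and A3 show that $\phi(x)\ge\phi(a)>0$. By Lemma \ref{loc}(c), $y>0$ and
$\phi(y)>\phi(a)$. Lemma \ref{prof} now gives $y\ge b$ and $\psi_a(x)>\psi_a(y)$. For $Z=v-\psi_a$
this means that
$$Z(t,y)-K>Z(t,x).$$
Since $\psi_a'(a)=0$, there is also an $x_3>a$ with $Z(t,x_3)>Z(t,a)$. Take $x_1=y$, and let $x_2$ be
whichever of $x$ and $a$ has the smaller value of $Z(t,\cdot)$. This triple violates (\ref{qk}), and
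the claim follows.

For $x'\ge x$ we now have $v(t,x)\ge v(t,x')\ge v(t,y)-K=v(t,x)$. So $v(t,\cdot)$ is constant on
$[x,\infty)$, and every point there belongs to $D_t$ and has target $y$. This is (b). The strategy
$\pi^*$ of Lemma \ref{val}(iii) is therefore of the form in Definition \ref{two}.\qed

\pf{Theorem \ref{prop}}
(a) The first statement follows from (\ref{a8}), since $v$ is nonnegative and nondecreasing in $t$.
For the second, choose $J=[x-\delta,x+\delta]\subset(K/k,x_\lambda)$ on which $\phi<0$. Choose $\eta>0$
so small that $g(y)=\eta(y-x)^2$ satisfies $Lg+\phi<0$ on $J$. Since $v(0,\cdot)=0$ on $J$, we have
$v(t,\cdot)<\eta\delta^2$ on $J$ for small $t$. If $v(t,x)>0$ for such a $t$, then $v(t,\cdot)-g$ has a
positive maximum at an interior point of $J$. That point is outside $D_t$ by (\ref{a8}), which
contradicts Lemma \ref{loc}(b).

(b) Let $t^*=\sup\{t\ge0:v(t,\cdot)\le K\}$. For finite $t\le t^*$ all targets are $0$, and
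$D_t=\{v(t,\cdot)=0\}$ is nonincreasing in $t$. Let $t>t^*$ and $\bar u_2(t)<\infty$. As $v(t,\cdot)$ is
constant beyond $\bar u_2(t)$, the target $\underline u_2(t)$ is a global maximizer. The maximum
exceeds $K=v(t,0)$, so this target is positive.

(c) Choose $x_0>x_\lambda+1$ and $\eta>0$ with $\phi\le-\eta$ on $[x_0,\infty)$. For $R>x_0$ let
$\ell(x)=\log^+(R/x)$ and $g=\delta\ell^3$, a $C^2$ function. By A1,
$$Lg\le\delta\big(c_1(\ell+\ell^2)-\lambda\ell^3\big)\le\delta c_2\quad\mbox{on }[x_0,\infty),$$
with positive constants that do not depend on $R$. Take $\delta=\eta/c_2$, and then $R$ so large that
$g(x_0)>C+K$. We show that $R\in D_t$ for all $t>0$.

Let $m=\max_{y\le x_0}v(t,y)$. By Lemma \ref{loc}(d), a point $x\ge x_0$ lies in $D_t$ exactly when
$v(t,x)=m-K$. Suppose that $v(t,R)>m-K$. For small $\varepsilon$, the maximum of
$v(t,\cdot)-g-\varepsilon p$ on $[x_0,\infty)$ then exceeds $m-K\ge0$. It is attained at some $y>x_0$
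with $y\notin D_t$. As $L(g+\varepsilon p)+\phi\le0$ there, this contradicts Lemma \ref{loc}(b).\qed

\pf{Proposition \ref{inf}}
By (\ref{a2}), the payments of a strategy from time $t$ onwards are worth at most
$E_x[e^{-\lambda t}p(X_t^\pi)]$. Replacing them by one final payment at $t$ yields
$E_x[e^{-\lambda t}(kX_t^\pi-K)^+]$. This proves the first statement.

By this uniform convergence we can let $t\to\infty$ in (\ref{a4}). Equality is preserved if
$x\notin D_\infty$, since a fixed neighbourhood of $x$ then misses $D_t$ for all large $t$. So Lemma
\ref{step} holds with $t=t-h=\infty$, and so does Lemma \ref{loc}(a). Write $v=v(\infty,\cdot)$. It
follows that $\phi\le\lambda v$ on $D_\infty$, and that $\phi\ge\lambda v$ at interior local maximum
points outside $D_\infty$.

Let $x<x'$ be as stated. By the definition of $D_\infty$, $v(x')\ge v(x)\ge0$. If $v(x')>v(x)$, the
target of $x'$ lies in $(x,x')$. If $v(x')=v(x)$, then $v>v(x)$ at any point of $(x,x')$ outside
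$D_\infty$. In both cases the smallest maximizer $y$ of $v$ on $[x,x']$ is interior, satisfies
$v(y)>v(x')$ and lies outside $D_\infty$. Hence
$$\phi(y)\ge\lambda v(y)>\lambda v(x')\ge\max\{\phi(x),\phi(x'),0\}.$$
\qed

\pf{Theorem \ref{many}}
{\sl The model.} Let $r$ be the even function of period $2$ with $r(z)=1+6z^2-4z^3$ on $[0,1]$. It
rises from $1$ to $3$ on $[0,1]$, and its integral over a period is $4$. Take
$0<z_1<\dots<z_{2n}<1$ and a smooth function $\theta$ with compact support in $(0,1)$, such that
$\theta(z_j)$ is positive for odd $j$ and negative for even $j$. After scaling, $|\theta''|<r'$ on
$(0,1)$. Define
$$\frac1{\mu(6+z)}=\begin{cases}1,&z\le0,\\ r(z)+\theta'(z-2),&0\le z\le3,\\ 3,&z\ge3.\end{cases}$$
Let $k=1$, $K=2$, $\lambda=\sigma=\varepsilon$ and $x_j=6+z_j$. Then $\frac13\le\mu\le1$, and $\mu$ and
$\mu'$ are Lipschitz. The derivative $\mu'$ is positive exactly on $(7,8)$. It is smooth on $[7,8]$,
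with simple zeros at the endpoints. So (i) holds for small $\varepsilon$.

\smallskip
{\sl The limit of the value.} Let $x+F(t,x)$ be the solution at time $t$ of $\dot y=\mu(y)$, $y(0)=x$.
Then $F(t,x)\le t$, and $F(t,1)=t$ for $t\le4$. For $z\in[0,1]$, the time needed to move from $6+z$ to
$8+z$ is $\int_{6+z}^{8+z}dy/\mu(y)=4+\theta(z)$. Therefore
\begin{equation}
F(4,x_j)<2\ \mbox{ for odd }j,\qquad F(4,x_j)>2\ \mbox{ for even }j.\label{a9}
\end{equation}
Let $W^*=\max_{s\le4}|W_s|$. Gronwall's inequality gives $|X_s-x-F(s,x)|\le c_1\varepsilon W^*$ for
$s\le4$, up to ruin. Consider a path on which a strategy makes $N$ payments by time $t\le4$. Its
payoff is at most $\sum_{i\le N}\xi_i-2Ne^{-4\varepsilon}$. The sum is at most
$x+F(t,x)+c_1\varepsilon W^*$ if $N=1$, and at most $x+t+\varepsilon W^*$ for any $N$. Separating the
cases $N=0$, $N=1$ and $N\ge2$, we obtain
$$v(t,x)\le\max\{2-x,\ F(t,x),\ t-2\}+O(\varepsilon),\qquad t\le4,\ x\ge0.$$
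For $1\le x\le7$ the probability of ruin by time $4$ without payments is $O(\varepsilon)$. Waiting until
the horizon thus gives $v(t,x)\ge F(t,x)-O(\varepsilon)$. By (\ref{drop}) we also have
$v(t,x)\ge v(t,1)-2\ge t-2-O(\varepsilon)$. Put $m(t)=\max_{y\le6}v(t,y)$. Uniformly for
$(t,x)\in[3,4]\times[6,7]$, we conclude that as $\varepsilon\to0$,
$$m(t)\to t,\qquad v(t,x)\to\max\{F(t,x),t-2\}.$$
On this compact set $F(t,x)<t$, so $v(t,x)<m(t)$ for small $\varepsilon$. There
$w=V^*-MV^*\ge0$ is given by
\begin{equation}
w(t,x)=v(t,x)-m(t)+2\ \longrightarrow\ (F(t,x)-t+2)^+\quad\mbox{uniformly}.\label{a10}
\end{equation}

\smallskip
{\sl The horizon.} By (\ref{a9}) we can choose $\delta,c\in(0,1)$ so that the following holds for all
odd $j$. The interval $J_j=[x_j-\delta,x_j+\delta]$ lies in $(6,7)$, $\mu\le c$ on $J_j$, and
$F(t,x)<t-2$ on $[4-\delta,4]\times J_j$. Fix $c'\in(c,1)$, and let the horizon $T=T_\varepsilon$
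maximize $m(t)-c't$ on $[4-\delta,4]$. Then $T\to4$, and for small $\varepsilon$,
\begin{equation}
m(T-s)\le m(T)-c's,\qquad0\le s\le\delta/2.\label{a11}
\end{equation}
For even $j$, (\ref{a9}) and (\ref{a10}) give $w(T,x_j)>0$ for small $\varepsilon$. Now (iii) follows
from (\ref{a3}) with $\tau=0$.

Let $j$ be odd and let $\pi$ be optimal from $x_j$. Let $\tau$ be the minimum of $\tau_1$, $\delta/2$
and the first time at which $|X_s-x_j|=\delta$. Written in terms of $v$, (\ref{a3}) reads
$$v(T,x_j)\le E\Big[\int_0^\tau e^{-\varepsilon s}\phi(X_s)ds
+e^{-\varepsilon\tau}\big(m(T-\tau)-2+w(T-\tau,X_\tau)1_{\{\tau<\tau_1\}}\big)\Big].$$
We have $\phi\le\mu\le c$ on $J_j$, and $m\ge2$. With (\ref{a10}) and (\ref{a11}) it follows that
\begin{equation}
0\le w(T,x_j)\le-(c'-c)E\tau+\eta_\varepsilon P(\tau<\tau_1),\label{a12}
\end{equation}
where $\eta_\varepsilon\to0$ does not depend on $\pi$. On $\{\tau<\tau_1\}$, either $\tau=\delta/2$ or
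$|X_\tau-x_j|=\delta$. By It\^o's formula, $E(X_\tau-x_j)^2\le(2\delta+\varepsilon^2)E\tau$. Markov's
inequality therefore gives
$$P(\tau<\tau_1)\le(4/\delta+\varepsilon^2/\delta^2)E\tau.$$
For small $\varepsilon$, (\ref{a12}) now forces $E\tau=0$. So $\tau_1=0$ a.s., which is (ii).\qed

\pf{Theorem \ref{inv}}
Replace the stock by its negative, so that orders move the state downwards. Put $x_\lambda=-x_G$ and
$\phi(x)=G(x_G)-G(-x)$. Then $\phi\le0$ is nondecreasing up to $x_\lambda$ and nonincreasing
afterwards, $\phi(x_\lambda)=0$, and $\phi(x)\to-\infty$ as $x\to-\infty$. We maximize the expected
discounted integral of $\phi$ less the fixed costs.

\smallskip
{\sl Step 1: construction of the value function.} For a continuous $f$ of polynomial growth, let
$I_f(t,x)=E_x\int_0^te^{-\lambda s}f(X_s)ds$. Define
$$v_0=I_\phi,\qquad Q=I_{\phi(\cdot\wedge x_\lambda)},\qquad
\Gamma=I_\gamma,\quad\mbox{where }\gamma(x)={\rm sgn}(x-x_\lambda)|\phi(x)|.$$
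These functions are continuous and of polynomial growth, and $Q$ and $\Gamma$ are nondecreasing in $x$.
By A1 there is a $\delta>0$ such that, from any $x\le-1$, the process stays below $x/2$ up to time
$\delta$ with probability at least $\frac12$. Hence $Q(t,x)\to-\infty$ as $x\to-\infty$, uniformly for
$t$ bounded away from zero. Redefine $MF(t,x)=\sup_{y\le x}F(t,y)-K$ and
$${\cal S}F(t,x)=\sup_{\tau\le t}E_x\Big[\int_0^\tau e^{-\lambda s}\phi(X_s)ds
+e^{-\lambda\tau}(MF\vee v_0)(t-\tau,X_\tau)\Big].$$
Subtracting $v_0$ turns this into a stopping problem with reward $(MF-v_0)^+$, of the type used above.

Suppose that $F$ is continuous, nonincreasing in $t$, and satisfies $v_0\le F\le Q$. For $t>0$ the
supremum in $MF$ is attained in a locally bounded set, and always $v_0\le MF+K\le0$. So $MF$ is
continuous, also at $t=0$. As in Lemma \ref{val}, ${\cal S}F$ is continuous. It lies between $v_0$ and
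$Q$ since $MQ\le Q$. It is nonincreasing in $t$, as one sees by truncating $\tau$ at the shorter
horizon. The iterates $v_{n+1}={\cal S}v_n$ therefore have these properties, and they increase to a
limit $v$. We claim that
\begin{equation}
|v_n(t,x')-v_n(t,x)|\le\Gamma(t,x')-\Gamma(t,x),\qquad x<x'.\label{a13}
\end{equation}
Let $X\le X'$ start from $x$ and $x'$. Then $|\phi(X')-\phi(X)|\le\gamma(X')-\gamma(X)$, which gives
(\ref{a13}) for $n=0$. If $v_n$ obeys the bound, so does $Mv_n\vee v_0$. Using the same $\tau$ for both
starting points, the payoffs in ${\cal S}v_n$ then differ by at most
$$E\Big[\int_0^\tau e^{-\lambda s}(\gamma(X'_s)-\gamma(X_s))ds
+e^{-\lambda\tau}\big(\Gamma(t-\tau,X'_\tau)-\Gamma(t-\tau,X_\tau)\big)\Big].$$
This equals $\Gamma(t,x')-\Gamma(t,x)$, and the claim is proved. The supermartingale property and
(\ref{a13}) also give
$$0\le v_n(t,x)-v_n(t+h,x)\le E_x\Big[\int_0^h|\phi(X_s)|ds+|\Gamma(t,X_h)-\Gamma(t,x)|\Big].$$
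Thus $v$ is continuous, and $v={\cal S}v$ by monotone convergence. Let $D_t=\{x:v(t,x)=Mv(t,x)\}$, and
define targets as before. The set $D_0$ is empty. Inequality (\ref{drop}) and Lemma \ref{val}(ii) follow
as in the proof of that lemma, with $v-v_0$ in the role of $V$.

\smallskip
{\sl Step 2: verification.} The analogue of (\ref{a1}) states that $v(t,x)$ is at least the expected
reward up to and including time $\tau_n\wedge t$, plus the remainder
$$r_n=E_x[e^{-\lambda\tau_n}v(t-\tau_n,X^\pi_{\tau_n+})1_{\{\tau_n\le t\}}]\le0.$$
For the strategy $\pi^*$ that moves to the target on entering the set $\{v=Mv\}$, there is equality.
By monotone convergence, $\pi^*$ earns at least $v$, and in particular it places finitely many orders.

On $[0,t]\times\mathbb R$ we have $v\ge Q-c_t$ for some constant $c_t$. For $x\le x_\lambda$ this holds
because $v_0-Q=I_{\phi(\cdot\vee x_\lambda)}$ is nonincreasing in $x$, and for $x\ge x_\lambda$ it follows
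from (\ref{drop}). After $\tau_n$, the controlled path lies below the path without further orders. Hence
$$|r_n|\le c_tP_x(\tau_n\le t)+E_x\int_{\tau_n\wedge t}^t|\phi(X^\pi_s)|ds,$$
which tends to zero for every admissible strategy of finite cost. So no strategy earns more than $v$,
and $\pi^*$ is optimal.

\smallskip
{\sl Step 3: the shape of $D_t$.} Lemma \ref{step}, Lemma \ref{loc}(a) and (\ref{gain}) hold at all real
points, since their proofs did not use monotonicity in $t$. By (\ref{gain}),
$D_t\subset(x_\lambda,\infty)$. As $\phi$ itself is single-peaked, Lemma \ref{prof} holds for every
$a>x_\lambda$, whatever the sign of $\phi(a)$. Define $b\in[-\infty,x_\lambda]$ and $\psi_a$ as before, with
the infimum taken over all real $x$. We verify (\ref{qk}).

Suppose that $b=-\infty$. With $X\le X'$ as in Step 1, the process
$$\int_0^se^{-\lambda r}(\phi(X'_r)-\phi(X_r))dr+e^{-\lambda s}(g_a(X'_s)-g_a(X_s)),\qquad s\le t,$$
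is a local martingale. It is bounded below by an integrable variable because $g_a$ is nondecreasing, so it
is a supermartingale. The induction used for (\ref{a13}) then gives
$v_n(t,x')-v_n(t,x)\le g_a(x')-g_a(x)$ for all $n$. Thus $Z(t,\cdot)$ is nonincreasing, and (\ref{qk})
holds.

Suppose that $b$ is finite, so that (\ref{atb}) holds. Fix $T$, and repeat the proof of Proposition
\ref{key} for $t\le T$ and triples with $x_1\le x_2$ and $b\le x_2\le x_3\le R$. Three changes are needed.
\begin{itemize}
\item Take $p(x)=C+\log(1+x-b)$, with $C$ so large that $Lp\le0$ on $[b,\infty)$. By (\ref{drop}), $v$ is
bounded on $[0,T]\times[b,\infty)$. Choose $R$ so that $\varepsilon p(R)$ exceeds its oscillation there.
\item The supremum of $Z(t,x_1)$ over $x_1\le x_2$ is continuous in $(t,x_2)$, because $Mv$ is continuous
and $\psi_a$ is constant below $b$. For $t>0$ it has a smallest maximizer, because $v\le Q$.
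\item There is no boundary case for $x_1$. For $x_1<b$, the inequality
$\phi(x_1)\le\phi(b)\le\lambda g_a(b)$ is immediate. These were the only two places where monotonicity in
$t$ was used.
\end{itemize}
So (\ref{qk}) holds in this case too.

Finally, let $D_t$ be nonempty, with smallest point $x>x_\lambda$ and target $y$. For every $a\ge x$,
(\ref{gain}) gives $\phi(y)>\phi(a)$. The argument for Theorem \ref{main}(b) now shows that $v(t,\cdot)$ has
no positive upper right Dini derivative on $[x,\infty)$. Hence $D_t=[x,\infty)$, with common target $y$. In
the original variables, $s^*(t)=-x$ and $S^*(t)=-y$. If $D_t$ is empty, put $s^*(t)=-\infty$ and
$S^*(t)=x_G$.\qed

\end{document}
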